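\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\Co}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Hol}{\mathrm{Hol}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\qchan}{\mathbf{QChan}_{d_1,d_2}^{r}}
\newcommand{\ket}[1]{|#1\rangle}
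\newcommand{\bra}[1]{\langle#1|}

\title{Sequential dilation of quantum channels: dimension-free simulation\\ and the optimal dependence on the Kraus rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does an adaptive algorithm gain if it is handed the environment of an unknown quantum channel? With parallel queries it gains nothing, and this fact underlies optimal channel tomography. With sequential queries the gain can be exponential, and the known simulations pay a polynomial in the dimension of the channel.

We show that the Kraus rank $r$ controls the gain, however large the input and output spaces are. Consider $n$ sequential queries to a Haar-random Stinespring dilation.
\begin{itemize}
\item For every channel, the output of any algorithm making these queries can be reproduced to trace distance $\eps$ with $O(r^2n^6/\eps^2)$ queries to the channel itself.
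\item Some decision problem is solved exactly by $n\ge\operatorname{polylog}(r)$ queries to any dilation, but needs $\widetilde\Omega(r^2n^{7/6})$ queries to the channel. So the exponent of $r$ is optimal, and constant-factor overhead is impossible even when the environment is one qubit.
\item For channels with flat Choi spectrum, which include the whole boundary regime, the dilation queries can be answered online without access to the algorithm. The optimal dimension-free cost of doing so is $\Theta(r^2n^2/\eps)$.
\end{itemize}
Thus the conjecture that dilations do not help holds, up to a dimension-free polynomial, exactly when the environment has $O(\log n)$ qubits.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Every quantum channel $\calE$ is an isometry followed by the loss of an environment. The isometry, called a Stinespring dilation, is unique up to a unitary on the environment. Algorithms for isometries are usually easier to design than algorithms for noisy channels, so one would like to assume that the environment is available. Tang, Wright, and Zhandry~\cite{TWZ25} conjectured that access to a dilation does not help.

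Let $\calE$ have input dimension $d_1$, output dimension $d_2$, and Kraus rank at most $r$. The status of the conjecture depends on how the queries are made.
\begin{itemize}
\item For \emph{states} ($d_1=1$), copies of a mixed state can be turned into equally many copies of one random purification~\cite{TWZ25}; see also~\cite{CWZ24}.
\item For \emph{parallel queries}, Chen, Girardi, Oufkir, Yu, and Zhang~\cite{CGO26} proved the conjecture with no overhead. Their local test theorem reduces channel tomography to isometry tomography. They asked whether it extends to sequential testers~\cite[Section~1.4]{CGO26}.
\item For \emph{sequential queries}, an approximate simulation with overhead $\operatorname{poly}(d_1)$ is known~\cite{YNU25}. Exact simulation is impossible~\cite{dTQB26}. Providing just two successive queries accurately costs $\Theta(d^2)$ for $d$-dimensional channels~\cite{Che26}, and there is a problem for which a dilation gives an exponential advantage~\cite{Gol26}.
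\end{itemize}

An overhead of $\operatorname{poly}(d_1)$ is exponential in the number of qubits. To our knowledge, no dimension-free simulation was known even for $r=2$, for instance for a large unitary with one output qubit discarded. This leaves the following question.

\begin{question}\label{q:main}
When can sequential queries to a dilation be replaced by polynomially many queries to the channel, independently of its dimensions?
\end{question}

\subsection{Our results}

The answer is determined by the Kraus rank. Table~\ref{tab:results} collects the bounds.

\subsubsection{All channels: a sequential local test}

\begin{theorem}[Sequential local test, Theorem~\ref{thm:sim} restated]\label{thm:intro-sim}
Let $\calA$ make $n$ sequential queries to an isometry and have a classical or quantum output. There is an algorithm that makes $O(r^2n^6/\eps^2)$ queries to an unknown channel $\calE$ of Kraus rank at most $r$, in $n$ parallel rounds. Its output is within trace distance $\eps$ of the output of $\calA$ on a Haar-random dilation of $\calE$.
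\end{theorem}

The theorem assumes nothing about $d_1$, $d_2$, or the spectrum of the Choi operator. The algorithm $\calA$ may process the environment registers coherently and feed them into later queries. In particular, discarding $O(\log n)$ output qubits of a black-box isometry hides nothing from polynomial-query algorithms, apart from one fixed unitary on those qubits.

The factor $r^2$ cannot be improved to any smaller power.

\begin{theorem}[Lower bound for testers, Theorem~\ref{thm:lb} restated]\label{thm:intro-lb}
Let $r\ge2$ and $n\ge C\log^5(rn)$, where $C$ is an absolute constant. There is a decision problem on channels of Kraus rank $r$ that is solved with certainty by $n$ sequential queries to an arbitrary dilation, but needs $\Omega(r^2n^{7/6}/\log^4(rn))$ queries to the channel for success probability $2/3$.
\end{theorem}

Define $\Cost(n,r)$ as the least $Q$ with the following property. In all dimensions, if a task on channels of Kraus rank at most $r$ is solved with probability $3/4$ by $n$ queries to an arbitrary dilation, then it is solved with probability $2/3$ by $Q$ queries to the channel.

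\begin{corollary}[Threshold for polynomial simulation]\label{cor:threshold}
For $r\ge2$ and $n\ge C\log^5(rn)$,
\[
\widetilde\Omega\bigl(r^2n^{7/6}\bigr)\le \Cost(n,r)\le O\bigl(r^2n^6\bigr).
\]
Moreover, $\Cost(n,r(n))$ is polynomially bounded in $n$ if and only if $r(n)$ is.
\end{corollary}

\subsubsection{Flat channels: optimal online simulation}

The simulator of Theorem~\ref{thm:intro-sim} runs many copies of $\calA$. An \emph{online} simulator has to serve a single caller, answering each query before it sees the next one. Call a channel \emph{flat} if its normalized Choi state is maximally mixed on a subspace of dimension $r$. Every channel in the boundary regime $rd_2=d_1$ of~\cite{CGO26} is flat.

\begin{theorem}[Online simulation, Theorems~\ref{thm:online-ub} and~\ref{thm:online-lb} restated]\label{thm:intro-online}
Let $r,n\ge2$ and $0<\eps\le10^{-3}$. For flat channels of Kraus rank $r$, one can simulate $n$ sequential queries to a Haar-random dilation online, with error $\eps$, using $O(r^2n^2/\eps)$ channel queries in all dimensions. There are dimensions in which $\Omega(r^2n^2/\eps)$ queries are necessary.
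\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Testers, all channels & Testers, flat channels & Online, flat channels\\ \hline
Upper bounds & $O(r^2n^6)$ & $O(r^2n^2)$ & $O(r^2n^2/\eps)$\\ \hline
Lower bounds & $\widetilde\Omega(r^2n^{7/6})$ & $\widetilde\Omega(r^2n^{7/6})$ & $\Omega(r^2n^2/\eps)$\\ \hline
\end{tabular}
\caption{Channel queries needed to replace $n$ sequential dilation queries, in the worst case over $d_1,d_2$. The tester bounds are for constant error and $n\ge C\log^5(rn)$.}
\label{tab:results}
\end{table}

\subsection{Overview of techniques}

\paragraph{Upper bounds.}
Fix a dilation $V$. One round of parallel channel queries acts as $WV$ on all of its inputs, for a common Haar-random $W\in\U_r$ that we call the \emph{gauge}. Different rounds have independent gauges, so the problem is to align them. If the same reference state is sent through two rounds, their relative gauge can be estimated by pure-state tomography in dimension $r^2$.

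A reference reveals the gauge only on the part of the environment that it reaches. For flat channels a maximally entangled input reaches everything. In general, the relevant part may be reachable only from unknown states that the algorithm itself produces. Regenerating those states recursively would cost exponentially much in $n$.

We instead run all copies of the algorithm in lockstep. They suffer identical gauge errors and so remain in exactly the same pure state. Copies stopped at random times become the references for later rounds. The gauge is free to move a long way, but only in directions that the algorithm has hardly used so far. Hence the whole run is close to an ideal run in the \emph{last} gauge. That gauge may be biased, and we remove the bias by twirling the algorithm coherently.

\paragraph{Lower bounds.}
Our hard channels emit \emph{tokens}, which are registers sealed in an unknown random subspace and entangled with the environment. We prove a conservation law: the joint states of tokens and environment that an algorithm hands in are dominated, in the L\"owner order, by those it has received.

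To advance a token, the algorithm must announce the swap eigenvalue of two sealed registers that were created one after the other. With a dilation, a swap test on the two environments gives the answer. Without it, the lost environment remembers which register was created first, and this memory is incompatible with a definite swap eigenvalue. We measure the memory with operator-valued martingales. The algorithm must either wait many queries for it to fade or lose tokens.

\subsection{Related work}

\paragraph{Parallel dilation and tomography.}
The local test of~\cite{CGO26} was realized as an explicit circuit in~\cite{GMZ25,YNU25}, and we use that circuit as a black box. It extends the reduction of mixed-state to pure-state tomography in~\cite{PSTW25}. The tomography bounds left open in~\cite{CGO26} have since been settled~\cite{HLY26,CO26}.

\paragraph{Sequential dilation.}
The closest results are the dimension-dependent simulations in~\cite{YNU25,Che26} and the impossibility results in~\cite{YNU25,dTQB26,Che26,Gol26}. Theorem~\ref{thm:intro-sim} shows that any superpolynomial bounded-error separation between testers must use superpolynomial Kraus rank. We consider forward queries only. A dilation unitary together with its inverse can give an exponential advantage already for small environments~\cite{AYI26}.

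\paragraph{Earlier ideas used in the proofs.}
Correcting a collective rotation with a reference system is standard in the theory of quantum reference frames~\cite{BRS07}. Dummy queries were used to suppress errors in a black box in~\cite{LHP23}, and unknown low-dimensional subspaces were handled without tomography in~\cite{ML16}. Our conservation law is an operator version of the unclonability of random states in the presence of a verification oracle~\cite{Aar09,AMR20}. The observables in the lower bounds are built from the signal operators of port-based teleportation~\cite{IH08}. We use them in the manner of quantitative Wigner--Araki--Yanase theorems~\cite{Oza02}.

\subsection{Discussion}

Corollary~\ref{cor:threshold} answers Question~\ref{q:main}. For the question in~\cite{CGO26}, the local test does extend to sequential testers at polynomial cost. It does not extend with the same number of queries, or a constant multiple of it, even for $r=2$ and bounded error.

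We do not determine the exponent of $n$ for testers. It lies in $[7/6,6]$ in general and in $[7/6,2]$ for flat channels. Our hard instances are flat but are not in the boundary regime, and we do not quantify their dimensions.

\subsection{Organization}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the model and quotes two known tools.
\item Section~\ref{sec:upper} proves the upper bounds.
\item Section~\ref{sec:sealed} introduces sealed registers and their conservation law.
\item Section~\ref{sec:lower} proves the lower bounds.
\item Section~\ref{sec:deferred} contains the deferred proofs.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Trace distance is half the trace norm. The normalized trace is $\ntr$, the normalized partial trace over $E$ is $\ntr_E$, and $\|Z\|_{(p)}=(\ntr|Z|^p)^{1/p}$. The projector onto $\ket\Phi=r^{-1/2}\sum_{i}\ket{ii}\in\Co^r\otimes\Co^r$ is $\Phi$. Identity factors are omitted. Logarithms are binary, and $c,C$ denote positive absolute constants that may change from line to line.

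\subsection{Channels and dilations}

As in~\cite{CGO26}, $\qchan$ denotes the channels from $A=\Co^{d_1}$ to $B=\Co^{d_2}$ of Kraus rank at most $r$. A dilation of $\calE\in\qchan$ is an isometry $V:A\to B\otimes E$, with $E=\Co^r$, such that $\calE=\tr_E(V\cdot V^\dagger)$. The dilations of $\calE$ are exactly the isometries $WV$ with $W\in\U_r$.

The channel is flat if and only if $\tr_B(VV^\dagger)/d_1=I/r$. This holds when $rd_2=d_1$, because $V$ is then unitary.

\subsection{Sequential algorithms and online simulators}

After purification, an $n$-query sequential algorithm $\calA$ consists of a unit vector $\psi_1\in A\otimes \mathsf M_1$, isometries $U_t:B\otimes E\otimes\mathsf M_t\to A\otimes\mathsf M_{t+1}$, and an output channel. We regard all memories $\mathsf M_t$ as subspaces of one space. On the isometry $V$, the algorithm computes $\psi_{t+1}=U_tV\psi_t$ and applies the output channel to $\psi_{n+1}$. Call the resulting state $\calA(V)$, and put
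\[
\calA[\calE]=\E_{W\sim\U_r}\calA(WV).
\]
A \emph{tester} is an algorithm with classical output.

\begin{definition}[Online simulator]
An online simulator is a circuit with memory that answers $n$ calls in order. In call $t$ it receives a register $A$, makes a prescribed number $q_t$ of queries to $\calE$, and returns registers $B,E$. Its cost is $\sum_tq_t$, with any preprocessing counted in $q_1$. It has error $\eps$ on a class of channels if, for every $\calE$ in the class and every $\calA$, the output of $\calA$ run with the simulator is within trace distance $\eps$ of $\calA[\calE]$.
\end{definition}

\subsection{Parallel random dilation and pure-state estimation}

\begin{fact}[{\cite{GMZ25}, \cite[Theorem~3]{YNU25}}]\label{fact:batch}
For every $m$ there is a circuit that makes $m$ parallel queries to an unknown $\calE\in\qchan$ and implements the channel
\[
\rho\longmapsto\E_{W\sim\U_r}(WV)^{\otimes m}\rho\,(WV)^{\dagger\otimes m}.
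\]
\end{fact}

We call one use of this circuit a \emph{batch}. Since its action is a mixture of isometries, we may analyze each batch as drawing a hidden gauge $W$ independently of everything before it. The case $d_1=1$ is \emph{random purification}~\cite{TWZ25}. It turns $m$ copies of a state into $m$ copies of one random purification of that state.

\begin{fact}[\cite{Hay98}]\label{fact:hayashi}
There is a measurement on $M$ copies of a unit vector $\chi\in\Co^d$ whose outcome $\hat\chi$ has density proportional to $|\langle\hat\chi,\chi\rangle|^{2M}$ on the unit sphere. It satisfies $\E|\langle\hat\chi,\chi\rangle|^2=(M+1)/(M+d)$.
\end{fact}

\section{Sequential local test of quantum channels}\label{sec:upper}

\begin{theorem}\label{thm:sim}
Let $\calA$ be an $n$-query sequential algorithm, let $\eps\in(0,1)$, and put $M=\lceil 8r^2n^4/\eps^2\rceil$. There is an algorithm that makes at most $2Mn^2$ queries to an unknown $\calE\in\qchan$, in $n$ batches, and whose output is within trace distance $\eps$ of $\calA[\calE]$.
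\end{theorem}

The proof is in Section~\ref{sec:construction}. We first show how to align two batches.

\subsection{Alignment of two gauges}

\begin{lemma}\label{lem:align}
Let $\phi\in E\otimes R$ be an unknown unit vector with marginal $\sigma$ on $E$, where $R$ has arbitrary dimension. Let $W,W'\in\U_r$ be unknown. There is a measurement on $(W\phi)^{\otimes M}\otimes(W'\phi)^{\otimes M}$ with outcome $\Xi\in\U_r$ such that $\Xi W'=W\zeta$ up to a global phase. Here $\zeta$ is a random unitary whose law depends only on $\sigma$ and $M$, and
\begin{equation}\label{eq:align}
\E\bigl\|(\zeta-I)\sqrt\sigma\bigr\|_F^2\le\frac{32r^2}{M}.
\end{equation}
If $\sigma=I/r$, the law of $\zeta$ is invariant under conjugation by $\U_r$.
\end{lemma}

\begin{proof}
Identify vectors in $\Co^r\otimes\Co^r$ with $r\times r$ matrices, so that $W\otimes H$ acts as $\chi\mapsto W\chi H^{\mathrm T}$. After enlarging $R$ if necessary, $\phi$ is the image of $\sqrt\sigma$ under an isometry $\Co^r\to R$ on the second factor. Apply the compression channel of Lemma~\ref{lem:compress} jointly to all $2M$ copies of $R$. This leaves $M$ copies of $W\chi$ and $M$ copies of $W'\chi$, where $\chi=\sqrt\sigma H^{\mathrm T}$ for one Haar-random $H$.

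Apply Fact~\ref{fact:hayashi} to each half, obtaining matrices $\hat\chi$ and $\hat\chi'$. Output the unitary $\Xi$ that minimizes $\|\hat\chi-\Xi\hat\chi'\|_F$. It is the polar factor of $\hat\chi\hat\chi'^\dagger$, which is almost surely invertible.

By covariance, $\hat\chi=W\chi_1$ and $\hat\chi'=W'\chi_2$ up to phases, where $\chi_1,\chi_2$ are independent estimates of $\chi$ given $H$. Choose their phases so that $\tr(\chi^\dagger\chi_i)\ge0$. Then
\[
\E\|\chi_i-\chi\|_F^2\le2\bigl(1-\E|\tr(\chi^\dagger\chi_i)|^2\bigr)\le 2r^2/M.
\]
Up to a phase, $\Xi=W\zeta W'^\dagger$, where $\zeta$ is the polar factor of $\chi_1\chi_2^\dagger$. Optimality gives $\|\chi_1-\zeta\chi_2\|_F\le\|\chi_1-\chi_2\|_F$. Therefore
\[
\|(\zeta-I)\sqrt\sigma\|_F=\|\zeta\chi-\chi\|_F\le2\|\chi_1-\chi\|_F+2\|\chi_2-\chi\|_F,
\]
which implies~\eqref{eq: align}\footnote{That is, square both sides and use $4(a+b)^2\le8(a^2+b^2)$.}. If $\sigma=I/r$, the joint law of $(\chi_1,\chi_2)$ is invariant under left multiplication by a unitary, and this operation conjugates $\zeta$.
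\end{proof}

\subsection{Construction of the simulator}\label{sec:construction}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\textbf{Coherent twirl.}
By Carath\'eodory's theorem, some finite distribution $(p_j,H_j)$ on $\U_r$ has the same average of $H^{\otimes n}\otimes\overline H^{\otimes n}$ as the Haar measure. Add a register $\sum_j\sqrt{p_j}\ket j$ to the memory of $\calA$. After each query, apply $H_j$ to $E$, controlled on this register, and discard the register only at the end. The modified algorithm still has pure intermediate states, and its output on \emph{every} dilation is $\calA[\calE]$. So we may assume
\begin{equation}\label{eq:twirl}
\calA(WV)=\calA[\calE]\qquad\text{for all }W\in\U_r.
\end{equation}

\textbf{The simulator.}
It keeps one main copy of the registers of $\calA$, and groups $1,\dots,n-1$ of $2M$ further copies each. All copies start in $\psi_1$. Each copy in group $t$ draws an independent uniform label $s\in\{1,\dots,t\}$ and is \emph{active} in rounds $1,\dots,s-1$. The main copy is always active. Round $t=1,\dots,n$ has four steps.
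\begin{enumerate}
\item If $t<n$, discard the labels of group $t$ and apply random purification, with rank bound $n$, to its $2M$ copies. Split the result into two halves of $M$ copies.
\item Make one batch of queries. Its inputs are the $A$ registers of all active copies, of the first half of group $t$ (if $t<n$), and of the second half of group $t-1$ (if $t>1$).
\item If $t>1$, apply Lemma~\ref{lem:align} to the two halves of group $t-1$, obtaining $\Xi_t$. Apply $\Xi_t$ to the new $E$ registers of the active copies and of the first half of group $t$.
\item Apply $U_t$ to each active copy.
\end{enumerate}
Finally, apply the output channel to the main copy. Each batch has at most $2M(n-1)+1$ queries.

\textbf{The states produced.}
Let $W'_t$ be the hidden gauge of batch $t$. Put $W_1=W'_1$, and let $W_t$ equal $\Xi_tW'_t$ up to a phase chosen below. Define
\[
\psi_{t+1}=U_tW_tV\psi_t.
\]
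Let $\sigma_s$ be the marginal of $V\psi_s$ on $E$, and put $\bar\sigma_t=\frac1t\sum_{s\le t}\sigma_s$.

Condition on all hidden gauges, purifications, and measurement outcomes of the rounds before $t$. These are independent of the labels of groups $t,t+1,\dots$, because the gauge of a batch is Haar random whatever the size of the batch. All active copies have received the same isometries. So at the start of round $t$ the main copy is in the state $\psi_t$, and a copy in group $t$ with label $s$ is in the state $\psi_s$. Once its labels are discarded, group $t$ is in the state
\[
\omega_t^{\otimes 2M},\qquad \omega_t=\frac1t\sum_{s\le t}\psi_s\psi_s^\dagger,
\]
independently of all other registers. Step~1 turns this into $\Omega_t^{\otimes2M}$ for a purification $\Omega_t$ of $\omega_t$. The vector $\phi_t=V\Omega_t$ has marginal $\bar\sigma_t$ on $E$.

When the two halves of group $t$ are compared in round $t+1$, their states are exactly $(W_t\phi_t)^{\otimes M}$ and $(W'_{t+1}\phi_t)^{\otimes M}$. By Lemma~\ref{lem:align}, we can choose the phase of $W_{t+1}$ so that
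\begin{equation}\label{eq:drift}
W_{t+1}=W_t\zeta_t,\qquad \E\bigl\|(\zeta_t-I)\sqrt{\bar\sigma_t}\bigr\|_F\le r\sqrt{32/M}.
\end{equation}

\textbf{Comparison with the last gauge.}
For each realization, define $\psi_1^*=\psi_1$ and $\psi^*_{t+1}=U_tW_nV\psi_t^*$. This is an ideal run of $\calA$ on the dilation $W_nV$. We have
\[
\|\psi_{s+1}-\psi^*_{s+1}\|\le\|\psi_s-\psi_s^*\|+\|(W_s-W_n)V\psi_s\|.
\]
Since $W_n-W_s=\sum_{t=s}^{n-1}W_t(\zeta_t-I)$, it follows that
\[
\|\psi_{n+1}-\psi^*_{n+1}\|
\le\sum_{t=1}^{n-1}\sum_{s\le t}\bigl\|(\zeta_t-I)\sqrt{\sigma_s}\bigr\|_F
\le\sum_{t=1}^{n-1}t\,\bigl\|(\zeta_t-I)\sqrt{\bar\sigma_t}\bigr\|_F,
\]
where the last step is Cauchy--Schwarz. By~\eqref{eq:drift}, the expectation is at most $\frac{n^2}{2}r\sqrt{32/M}\le\eps$.

The trace distance of pure states is at most the distance of their vectors. By convexity, the output is within $\eps$ of $\E\calA(W_nV)$. This equals $\calA[\calE]$ by~\eqref{eq:twirl}, whatever the distribution of $W_n$ is.
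\end{proof}

\begin{remark}[Gate complexity]
Fact~\ref{fact:batch} and the Schur transform used in Lemma~\ref{lem:compress} have circuits of size polynomial in the number of registers and the logarithm of their dimension~\cite{YNU25,BFG25}. The proof above uses only the accuracy of the alignment, so Fact~\ref{fact:hayashi} can be replaced by single-copy tomography in dimension $r^2$~\cite{GKKT20}. The twirl can be approximated using polynomially many coherent random bits. Hence an algorithm with $g$ gates and queries is simulated with $\operatorname{poly}(g,r,\log(d_1d_2),1/\eps)$ gates.
\end{remark}

\subsection{Online simulation for flat channels}

\begin{theorem}\label{thm:online-ub}
For flat channels in $\qchan$, there is an online simulator for $n$ calls with error $\eps$ and cost $O(r^2n^2/\eps)$.
\end{theorem}

\begin{proof}
Let $M=\lceil32r^2n/\eps\rceil$. Let $\phi$ be the result of applying $V$ to half of a maximally entangled state. By flatness, its marginal on $E$ is $I/r$.

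First use one batch to prepare $(W_0\phi)^{\otimes nM}$, where $W_0$ is Haar random. In call $t$, make a batch consisting of the caller's register and $M$ fresh halves of maximally entangled states. Apply Lemma~\ref{lem:align} to the $M$ new copies and $M$ unused stored copies. Apply the outcome to the caller's $E$ register, and return $B$ and $E$. The total cost is $n(2M+1)$.

Call $t$ implements $W_0\zeta_tV$. The $\zeta_t$ are independent of each other, of $W_0$, and of the caller. Their law is conjugation invariant, so the Choi state of $\E[\zeta_t\cdot\zeta_t^\dagger]$ is
\[
\varphi\,\Phi+(1-\varphi)\frac{I-\Phi}{r^2-1},\qquad
\varphi=\E|\ntr\zeta_t|^2\ge1-\frac1r\E\|\zeta_t-I\|_F^2\ge1-\frac\eps n.
\]
Thus each call independently implements $W_0V$ with probability $\varphi$, and another channel otherwise. All $n$ calls implement $W_0V$ with probability at least $1-\eps$.
\end{proof}

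\section{Hard instances from sealed registers}\label{sec:sealed}

\subsection{Definition}

Fix a finite-dimensional \emph{token space} $\calT$, and put $\widehat\calT=\Co\ket\varnothing\oplus\calT$, where $\varnothing$ means that there is no token. Call an isometry $\mathsf R$ with an output register $E$ \emph{blind} if
\[
\mathsf R^\dagger h_E\,\mathsf R=(\ntr h)\,I\qquad\text{for every operator $h$ on $E$.}
\]
Then $E$ is maximally mixed and independent of any register on which $\mathsf R$ does not act.

A \emph{rule} is a blind isometry $\mathsf R:\widehat\calT\otimes P\to\widehat\calT\otimes P'\otimes E$, where $P$ and $P'$ are public registers. We specify rules by \emph{cases}, which are orthogonal subspaces spanning the input space. Each case does three things:
\begin{itemize}
\item it writes its name into $P'$;
\item it prepares $E$ maximally entangled with a fresh register, which lies in the output token if we say so, and in $P'$ otherwise;
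\item it moves into $P'$ every part of the input that is not carried into the output token.
\end{itemize}
Any such specification gives a blind isometry.

Now fix a blind isometry $\mathsf R_0:P\to P'\otimes E$. For an isometry $J:\calT\to\Co^D$, put $\hat J=1\oplus J$ and define the \emph{sealed rule}
\begin{equation}\label{eq:sealed}
V_J=\hat J\,\mathsf R\,\hat J^\dagger+(I-\hat J\hat J^\dagger)\otimes\mathsf R_0.
\end{equation}
It acts on $P$ and on a \emph{port} $\Co\oplus\Co^D$. The two summands act within orthogonal subspaces of the port, so $V_J$ is a blind isometry. When $\dim E=r$, it is a dilation of a flat channel of Kraus rank $r$.

\subsection{A conservation law}

An \emph{experiment} has $Q$ steps. Step $\tau$ applies a $J$-independent isometry to the workspace, followed by a sealed rule, which may depend on $\tau$. The emitted register $E_\tau$ is never touched again. We allow $\dim E_\tau=1$, and we call $E_1\cdots E_Q$ the \emph{record}. By blindness, the record is maximally mixed.

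Take $J$ Haar random. Apply $J^\dagger$ to the port just before the sealed rule of step $\tau$, and average over $J$. Let $\tilde\mu_\tau$ be the resulting subnormalized state of $\calT\otimes P\otimes E_{<\tau}$, and put $\mu_\tau=\tr_P\tilde\mu_\tau$. Define $\nu_\tau$ on $\calT\otimes E_{\le\tau}$ in the same way, just after the rule. So $\mu_\tau$ describes the token handed in, and $\nu_\tau$ the token received.

When comparing different times, we extend states to later record registers by maximally mixed states, and observables by identities. The \emph{stock} is
\[
\beta_\tau=\sum_{s<\tau}\nu_s-\sum_{s\le\tau}\mu_s\qquad(1\le\tau\le Q+1),\qquad\mu_{Q+1}=0.
\]

\begin{lemma}[Conservation of tokens]\label{lem:ledger}
In every experiment, $\beta_\tau\ge-\delta I$ for all $\tau$. Here $\delta$ depends only on $Q$, $\dim\calT$, the dimension of the record, and $D$, and $\delta\to0$ as $D\to\infty$.
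\end{lemma}

The proof is in Section~\ref{sec:deferred}. We will have one experiment for each large $D$, all with the same rules. The states of $\widehat\calT\otimes P$ and the record then live in spaces independent of $D$, so they converge along a subsequence. In this \emph{sealed limit} we have $\beta_\tau\ge0$ exactly. If $\calS$ is a direct summand of $\calT$, a superscript $\calS$ denotes the corresponding diagonal block.

\begin{lemma}[Balance identity]\label{lem:balance}
Let $Z_\tau$ be Hermitian operators on $\calS\otimes E_{\le\tau}$ with $Z_0=0$ and $\ntr_{E_\tau}Z_\tau=(1-1/M)Z_{\tau-1}$. Then
\[
\sum_{\tau=1}^Q\tr(\nu^\calS_\tau Z_\tau)=\sum_{\tau=1}^Q\tr(\mu^\calS_\tau Z_{\tau-1})+\tr(\beta^\calS_{Q+1}Z_Q)+\frac1M\sum_{\tau=1}^Q\tr(\beta^\calS_\tau Z_{\tau-1}).
\]
\end{lemma}

\begin{proof}
Pair $\beta_{\tau+1}+\mu_{\tau+1}=\beta_\tau+\nu_\tau$ with $Z_\tau$. The operator $\beta_\tau$ is maximally mixed on $E_\tau$, so $\tr(\beta^\calS_\tau Z_\tau)=(1-1/M)\tr(\beta^\calS_\tau Z_{\tau-1})$. Now sum over $\tau$.
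\end{proof}

\subsection{Observables for the creation time}

Let $i\in\{1,2\}$ label an $r$-dimensional register, and let $\Phi_{s,i}$ be $\Phi$ on $E_s$ and register $i$. Define
\[
G_{s,i}=\frac{r^2\Phi_{s,i}-I}{r^2-1}.
\]
Both partial traces of $G_{s,i}$ vanish. Direct calculation gives, for $s\ne\tau$,
\begin{equation}\label{eq:G}
\|G_{s,i}\|=1,\quad G_{s,i}\Phi_{s,i}=\Phi_{s,i},\quad \ntr_{E_s}G_{s,i}^2=\frac I{r^2-1},\quad
\bra\Phi_{\tau,2}\,G_{s,2}G_{\tau,1}\,\ket\Phi_{\tau,2}=\frac{G_{s,1}}{r^2-1}.
\end{equation}
The last identity follows from entanglement swapping, $\bra\Phi_{\tau,2}\Phi_{s,2}\Phi_{\tau,1}\ket\Phi_{\tau,2}=\Phi_{s,1}/r^2$.

Let $F$ swap registers $1$ and $2$, and let a qubit with basis $\ket\pm$ hold a guess for the eigenvalue of $F$. The projector onto correct guesses is
\[
\Pi=\frac{I+F}2\otimes\ket+\bra++\frac{I-F}2\otimes\ket-\bra-.
\]
Suppose that $Y$ is Hermitian, acts trivially on the guess, and satisfies $FYF=-Y$. Then $Y=(I-\Pi)Y+Y(I-\Pi)$. By Cauchy--Schwarz, every $\eta\ge0$ satisfies
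\begin{equation}\label{eq:odd}
|\tr(\eta Y)|\le2\sqrt{\tr\bigl(\eta(I-\Pi)\bigr)\,\tr(\eta Y^2)}.
\end{equation}

In contrast, the holder of the environments can guess perfectly. Start from $\Phi_{s,1}\otimes\Phi_{\tau,2}$ and apply any $W\otimes W$ to $E_sE_\tau$. The resulting state is invariant under swapping both pairs at once. So a swap test on $E_sE_\tau$ always agrees with a measurement of $F$.

\section{Query lower bounds}\label{sec:lower}

\subsection{Sequential testers}

\begin{theorem}\label{thm:lb}
Let $r\ge2$ and $n\ge C\log^5(rn)$. There are two disjoint families of flat channels of Kraus rank $r$ with the following properties. An $n$-query tester distinguishes them with certainty given any dilation. Every tester that distinguishes them with probability $2/3$ given the channel makes at least $c\,r^2n^{7/6}/\log^4(rn)$ queries.
\end{theorem}

\begin{proof}
\textbf{Construction.}
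Put $L=\lfloor n/2\rfloor-1$. The token space is the direct sum of blocks $\calS_t=\Co^r$ for $1\le t\le L+1$ and $\calS'_t=\Co^r\otimes\Co^r$ for $1\le t\le L$. We call $t$ the level. The space $\calS_t$ and the first factor of $\calS'_t$ are register~$1$, and the second factor is register~$2$. The public input $P$ is the guess qubit. For a secret bit $b$, the rule has the following cases.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Input & Output\\ \hline
$\varnothing$ & token in $\calS_1$, with register $1$ entangled with $E$\\
$\calS_t$, $t\le L$ & token in $\calS'_t$, with register $1$ kept and register $2$ entangled with $E$\\
$\calS'_t\otimes P$, range of $\Pi$ & token in $\calS_{t+1}$, with a fresh register $1$ entangled with $E$\\
$\calS'_t\otimes P$, kernel of $\Pi$ & no token\\
$\calS_{L+1}$ & no token, and $b$ is written into $P'$\\ \hline
\end{tabular}
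\end{center}
Family $b$ consists of the channels with dilations~\eqref{eq:sealed}, over all $J$. We will take $D$ sufficiently large.

Given a dilation, start with $\varnothing$ and keep returning the port to the oracle. Whenever the token is in some $\calS'_t$, use a swap test on the last two environments as the guess. Every guess is correct, so $b$ appears after $2L+2\le n$ queries. In particular the two families are disjoint.

Now suppose that, for arbitrarily large $D$, some $Q$-query channel tester succeeds. We may assume $Q\le(rn)^2$. Run these testers with $b=0$ and pass to the sealed limit. Put $\Lambda=\log(rn)\ge2$.

\textbf{Step 1: a level with little loss and little waiting.}
Define the flow, loss, and waiting time at level $t$ by
\[
f_t=\sum_\tau\tr\nu_\tau^{\calS_t},\qquad \ell_t=f_t-f_{t+1},\qquad w_t=\sum_{\tau\le Q}\bigl(\tr\beta_\tau^{\calS_t}+\tr\beta_\tau^{\calS'_t}\bigr).
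\]
By the rule, a token that does not advance is either left over or destroyed by a wrong guess:
\begin{equation}\label{eq:loss}
\ell_t=\tr\beta^{\calS_t}_{Q+1}+\tr\beta^{\calS'_t}_{Q+1}+\sum_\tau\tr\bigl(\tilde\mu_\tau^{\calS'_t}(I-\Pi)\bigr).
\end{equation}
All three terms are nonnegative, so $Q\ge f_1\ge\dots\ge f_{L+1}$.

For fixed $J$, the two dilations differ only on inputs in $J\calS_{L+1}$. The final purified states for $b=0$ and $b=1$ are at distance at least $1/3$. The hybrid argument of~\cite{BBBV97}, averaged over $J$, therefore gives
\[
\frac13\le2\Bigl(Q\sum_\tau\tr\mu_\tau^{\calS_{L+1}}\Bigr)^{1/2}\le2\sqrt{Qf_{L+1}}.
\]
Hence $f_{L+1}\ge1/(36Q)$ and $f_1/f_{L+1}\le 36Q^2\le2^{7\Lambda}$.

Let $K=\lfloor L/\lceil7\Lambda\rceil\rfloor\ge cn/\Lambda$. Among $\lceil7\Lambda\rceil$ consecutive intervals of $K$ levels, some interval $[a,a+K)$ has $f_{a+K}\ge f_a/2$. The losses in it sum to at most $f_a$. Apart from the inflow to $\calS_a$, a token of level at least $a$ is created only by consuming another such token. So at every time the total stock at these levels has trace at most $f_a$, and $\sum_{t\ge a}w_t\le Qf_a$. By averaging, some $t$ in the interval satisfies
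\begin{equation}\label{eq:goodlevel}
\ell_t+w_t/Q\le4f_t/K.
\end{equation}
Fix this $t$, and drop it from the notation.

\textbf{Step 2: observables that detect the order of creation.}
For a parameter $m\ge1$, put $M_1=r^2m$ and $M_2=r^2m^2$. Starting from zero, define
\begin{align*}
X_{\tau,i}&=(1-1/M_1)X_{\tau-1,i}+G_{\tau,i},\\
Y_\tau&=(1-1/M_2)Y_{\tau-1}+X_{\tau-1,1}G_{\tau,2}-X_{\tau-1,2}G_{\tau,1}.
\end{align*}
The two factors in each product act on disjoint registers. So these operators are Hermitian, and $FY_\tau F=-Y_\tau$. The partial trace of $X_{\tau,i}$ over register $i$ vanishes, as does that of $Y_\tau$ over register $2$. Lemma~\ref{lem:balance} applies to $X_{\tau,1}$ on $\calS$ with $M_1$, and to $Y_\tau$ on $\calS'$ with $M_2$.

The rule gives $\nu_\tau^\calS=\pi_\tau\otimes\Phi_{\tau,1}$ for some $\pi_\tau\ge0$ on $E_{<\tau}$, and $\nu_\tau^{\calS'}=\mu_\tau^\calS\otimes\Phi_{\tau,2}$. By~\eqref{eq:G},
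\begin{equation}\label{eq:inflow}
\sum_\tau\tr(\nu_\tau^\calS X_{\tau,1})=f,\qquad
\tr(\nu_\tau^{\calS'}Y_\tau)=\kappa\tr(\mu_\tau^\calS X_{\tau-1,1}),\qquad\kappa=1-\frac1{r^2-1}\ge\frac23.
\end{equation}

\textbf{Step 3: the observables are typically small.}
Let $p=20\Lambda$, so that $Q^{1/p}\le2$. The operator $X_{\tau,i}$ is the sum of the martingale differences $(1-1/M_1)^{\tau-s}G_{s,i}$. They have norm at most $1$, and their conditional variances sum to at most $M_1/(r^2-1)\le2m$. Fact~\ref{fact:burk} gives $\|X_{\tau,i}\|_{(p)}\le Cp\sqrt m$.

Likewise, $Y_\tau$ is the sum of the differences $(1-1/M_2)^{\tau-s}X_{s-1,1}G_{s,2}$, minus the same sum with the registers exchanged. The conditional variances of the first sum add up to
\[
\frac1{r^2-1}\sum_s(1-1/M_2)^{2(\tau-s)}X_{s-1,1}^2,
\]
whose $(p/2)$-norm is at most $2m^2\max_s\|X_{s,1}\|_{(p)}^2$. So $\|Y_\tau\|_{(p)}\le Cp^2m^{3/2}$. Choose
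\[
x=C\Lambda\sqrt m,\qquad y=C\Lambda^2m^{3/2}
\]
so that $\|X_{\tau,1}\|_{(p)}\le x/2$ and $\|Y_\tau\|_{(p)}\le y/2$ for all $\tau$.

We transfer these bounds to the states in the experiment. Let $\eta$ be the $\calS$ or $\calS'$ block of some $\mu_\tau$ or $\beta_\tau$. Its marginal on the record is at most $Q$ times the maximally mixed state. Every positive operator satisfies $\eta_{UV}\le\dim(U)\,I_U\otimes\eta_V$, and the blocks have dimension at most $r^2$. So $\eta$ is at most $Qr^4$ times the maximally mixed state of the block and the record.

If $\|Z\|_{(p)}\le z/2$, splitting the spectrum of $|Z|$ at $z$ now gives
\begin{equation}\label{eq:effective}
\tr(\eta Z^2)\le z^2(\tr\eta+\xi),\qquad|\tr(\eta Z)|\le z(\tr\eta+\xi),\qquad\xi=Qr^42^{-p}.
\end{equation}
The error is negligible, since $Q\xi\le(rn)^{-12}\le1/(36Qn)\le f/K$.

\textbf{Step 4: conclusion.}
Put $\Sigma=\sum_\tau\tr(\mu^\calS_\tau X_{\tau-1,1})$. The balance identity for $X$, together with~\eqref{eq:loss}, \eqref{eq:inflow}, and~\eqref{eq:effective}, gives
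\[
f\le\Sigma+x(\ell+\xi)+\frac x{M_1}(w+Q\xi).
\]
In the balance identity for $Y$, bound the outflow by~\eqref{eq:odd} and Cauchy--Schwarz over $\tau$, using $\sum_\tau\tr\mu_\tau^{\calS'}\le f$. This gives
\[
\kappa\Sigma\le2y\sqrt{\ell(f+Q\xi)}+y(\ell+\xi)+\frac y{M_2}(w+Q\xi).
\]
Combine the two inequalities, insert~\eqref{eq:goodlevel}, and divide by $f$:
\[
1\le C\Lambda^2\left(\frac{m^{3/2}}{\sqrt K}+\frac Q{Kr^2\sqrt m}\right).
\]
Take $m=c(K/\Lambda^4)^{1/3}$, with $c$ so small that the first term contributes at most $1/2$. The assumption on $n$ ensures $m\ge1$. Then
\[
Q\ge \frac{c\,r^2K\sqrt m}{\Lambda^2}\ge\frac{c\,r^2n^{7/6}}{\Lambda^{23/6}}\ge\frac{c\,r^2n^{7/6}}{\Lambda^4}.
\]
Every smaller number of queries therefore fails for all sufficiently large $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The two bounds follow from Theorem~\ref{thm:lb} and from Theorem~\ref{thm:sim} with $\eps=1/12$. Suppose that $r(n)$ is not polynomially bounded. Then neither is $r'(n)=\min\{r(n),\lfloor2^{n^{1/6}}\rfloor\}$. Theorem~\ref{thm:lb} applies with rank $r'(n)$ whenever $n$ is large and $r'(n)\ge2$. Its tester uses only swap tests, so it also works for dilations with a larger environment. Hence $\Cost(n,r(n))$ is not polynomially bounded.
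\end{proof}

\subsection{Online simulators}

\begin{theorem}\label{thm:online-lb}
Let $r,n\ge2$ and $0<\eps\le10^{-3}$. There are $d_1,d_2$ such that every online simulator for $n$ calls, with error $\eps$ on the flat channels in $\qchan$, has cost at least $c\,r^2n^2/\eps$.
\end{theorem}

\begin{proof}
\textbf{Construction.}
Let $\calT=\bigoplus_{t=1}^n(\Co u_t\oplus\calS_t)$ with $\calS_t=\Co^r$. The rule of the channel turns $u_t$ into a token in $\calS_t$ that is maximally entangled with $E$. On all other inputs it outputs no token.

The caller knows $J$. In call $t$ it submits $Ju_t$. It then unseals the returned port, and rejects unless it finds a token in $\calS_t$. For even $t$, it also performs a swap test on the tokens of calls $t-1$ and $t$, and another on the two returned environments. It rejects if the outcomes differ. After rejecting, it submits only $\varnothing$.

With a true dilation, the caller never rejects. So with the simulator it rejects with probability at most $\eps$.

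Creating $Ju_t$ and unsealing are sealed rules with trivial $E$. The caller and the simulator together therefore form an experiment. Its record consists of the environments of the simulator's channel queries. Suppose that simulators of cost at most $Q$ exist for arbitrarily large $D$. Pass to a subsequence on which the numbers $q_t$ are constant and the rejection probabilities converge, and then to the sealed limit.

\textbf{The error of one call.}
Fix an even $t$. Let $f$ be the probability of no rejection before call $t$, and let $\ell_t$ be the probability of rejecting at call $t$. Then $f-\ell_t\ge1/2$. Name the tokens of calls $t-1$ and $t$ registers $1$ and $2$. Let $\mathcal I$ be the set of the $q_t$ channel queries made during call $t$, and put
\[
X_i=\sum_{s\in\mathcal I}G_{s,i},\qquad v=3+8q_t/r^2.
\]

Let $\omega$ be the subnormalized state of registers $1,2$, the guess, and the record, on the event that the caller has not rejected and has just unsealed register $2$. Here the guess is the outcome of the swap test on the returned environments. These states also converge along a further subsequence. We have
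\[
\tr\omega\ge f-\ell_t,\qquad\tr\bigl(\omega(I-\Pi)\bigr)\le\ell_t.
\]

\emph{Register $1$.} It stays with the caller throughout call $t$. By blindness, the marginal of $\omega$ on register $1$ and $E_{\mathcal I}$ is dominated by an operator $\nu'$ of trace $f$ that is a product with the maximally mixed state of $E_{\mathcal I}$. Thus $\tr(\nu'X_1)=0$ and $\tr(\nu'X_1^2)=fq_t/(r^2-1)\le v$. Cauchy--Schwarz, applied to the difference between $\nu'$ and this marginal, gives
\begin{equation}\label{eq:old}
|\tr(\omega X_1)|\le\sqrt{\ell_tv},\qquad\tr(\omega X_1^2)\le v.
\end{equation}

\emph{Register $2$.} Let $\pi$ be the state of the record on the event that the caller creates $u_t$. It has trace $f$ and is maximally mixed on $E_{\mathcal I}$. Let $\pi_\tau$ be the $u_t$ block of $\mu_\tau$. Conservation for $u_t$ gives $\sum_{\tau\in\mathcal I}\pi_\tau\le\pi$, and shows that no $u_t$ is handed in before call $t$. Conservation for $\calS_t$ then shows that the marginal of $\omega$ on register $2$ and the record is dominated by
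\[
\nu=\sum_{\tau\in\mathcal I}\pi_\tau\otimes\Phi_{\tau,2}.
\]
Hence $f-\ell_t\le\tr\nu\le f$. By~\eqref{eq:G}, $\tr(\nu X_2)=\tr\nu$.

For each $\tau$, split $X_2=X_{<\tau}+G_{\tau,2}+X_{>\tau}$ according to the time $s$. Then $X_2^2\le3(X_{<\tau}^2+G_{\tau,2}^2+X_{>\tau}^2)$. Against $\pi_\tau\otimes\Phi_{\tau,2}$, the last two squares contribute at most $(1+q_t/(r^2-1))\tr\pi_\tau$. The first contributes
\[
\tr\bigl((\pi_\tau\otimes I/r)X_{<\tau}^2\bigr)\le\tr\bigl((\pi_\tau\otimes I/r)X_2^2\bigr),
\]
because the cross terms with later times vanish. These last quantities sum to at most $\tr((\pi\otimes I/r)X_2^2)\le q_t/(r^2-1)$. So $\tr(\nu X_2^2)\le v$, and Cauchy--Schwarz gives, as before,
\begin{equation}\label{eq:new}
\tr(\omega X_2)\ge\tfrac12-\sqrt{\ell_tv},\qquad\tr(\omega X_2^2)\le v.
\end{equation}

The operator $Y=X_2-X_1$ satisfies $FYF=-Y$ and $\tr(\omega Y^2)\le4v$. By~\eqref{eq:odd}, $|\tr(\omega Y)|\le4\sqrt{\ell_tv}$. Together with~\eqref{eq:old} and~\eqref{eq:new}, this yields $\ell_tv\ge1/144$. Since $3\ell_t\le3\eps\le1/288$, we conclude that $\ell_t>0$ and
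\[
q_t\ge\frac{r^2}{2304\,\ell_t}.
\]

\textbf{Summing over calls.}
The rejection events are disjoint, so $\sum_{t\text{ even}}\ell_t\le\eps$. By Cauchy--Schwarz,
\[
Q\ge\sum_{t\text{ even}}q_t\ge\frac{r^2\lfloor n/2\rfloor^2}{2304\,\eps}.\qedhere
\]
\end{proof}

\section{Deferred lemmas}\label{sec:deferred}

\subsection{Technical lemmas}

The first lemma is a standard consequence of Schur--Weyl duality.

\begin{lemma}[Compression]\label{lem:compress}
For $D\ge r$ and $N\ge1$, there is a channel $\mathcal C$ from $(\Co^D)^{\otimes N}$ to $(\Co^r)^{\otimes N}$ such that, for every isometry $J:\Co^r\to\Co^D$ and every operator $X$,
\[
\mathcal C\bigl(J^{\otimes N}XJ^{\dagger\otimes N}\bigr)=\E_{H\sim\U_r}H^{\otimes N}XH^{\dagger\otimes N}.
\]
\end{lemma}

\begin{proof}
Write $(\Co^D)^{\otimes N}=\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q^D_\lambda$, where $\mathcal P_\lambda$ and $\mathcal Q_\lambda^D$ are the irreducible representations of the symmetric and unitary groups. The channel measures $\lambda$. If $\lambda$ has at most $r$ rows, it replaces $\mathcal Q^D_\lambda$ by the maximally mixed state of $\mathcal Q_\lambda^r$. Otherwise it outputs a fixed state.

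Since $J^{\otimes N}$ intertwines permutations, it equals $\bigoplus_\lambda I\otimes J_\lambda$ for isometries $J_\lambda:\mathcal Q^r_\lambda\to\mathcal Q^D_\lambda$. The composition therefore measures $\lambda$ and depolarizes $\mathcal Q_\lambda^r$. By Schur's lemma, this is the Haar twirl.
\end{proof}

We now prepare the proof of Lemma~\ref{lem:ledger}. Let $k=\dim\calT$. For a vector-valued function of a Haar-random isometry $J:\calT\to\Co^D$, put $\|f\|_{L^2}^2=\E_J\|f(J)\|^2$. Let $\Hol_q$ be the space of polynomials of degree at most $q$ in the entries of $J$, without complex conjugates. We use the same name for vector-valued polynomials.

Operators $N$ on $\calT$ act on $\Hol_q$ by $f(J)\mapsto f(JN)$, and unitaries act unitarily. The homogeneous part of degree $j$ is a quotient of a multiple of the representation $\calT^{\otimes j}$. By complete reducibility, there is an isometric embedding
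\begin{equation}\label{eq:embed}
\Hol_q\hookrightarrow\bigoplus_{j\le q}\calT^{\otimes j}\otimes\mathcal K_j
\qquad\text{under which $N$ acts as }\bigoplus_jN^{\otimes j}\otimes I,
\end{equation}
for some multiplicity spaces $\mathcal K_j$. The intertwining relation holds first for unitary $N$, and then for all $N$ because it is polynomial in $N$.

\begin{lemma}[Unsealing nearly preserves holomorphy]\label{lem:hankel}
Fix $q\ge1$ and $k$. Let $f\in\Hol_q$ take values in $\Co^D\otimes\mathcal H$. Then there is $g\in\Hol_q$ with $\|J^\dagger f-g\|_{L^2}\le o(1)\|f\|_{L^2}$ as $D\to\infty$, uniformly in $f$ and $\mathcal H$.
\end{lemma}

\begin{proof}
Let $Z$ be a $D\times k$ matrix of independent centered complex Gaussians of variance $1/D$. Write $f=\sum_a\ket a\otimes f_a$, and define $g=\sum_h\ket h\otimes g_h$ by
\[
g_h=\frac1D\sum_a\frac{\partial f_a}{\partial Z_{ah}}.
\]
In the Gaussian $L^2$ space, integration by parts shows that the adjoint of $\overline{Z_{ah}}-D^{-1}\partial/\partial Z_{ah}$ is $D^{-1}\partial/\partial\overline{Z_{ah}}$. Since $f$ is holomorphic, it follows that
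\begin{equation}\label{eq:gauss}
\E\|Z^\dagger f(Z)-g(Z)\|^2=\frac kD\,\E\|f(Z)\|^2.
\end{equation}

Write $Z=JN$ with $N=(Z^\dagger Z)^{1/2}$. Then $J$ is Haar random and independent of $N$. The quantity $\alpha=\max_{j\le q}\|N^{\otimes j}-I\|$ satisfies $\E\alpha^4\to0$ as $D\to\infty$. By~\eqref{eq:embed}, every $u\in\Hol_q$ satisfies $\|u(\,\cdot\,N)-u\|_{L^2}\le\alpha\|u\|_{L^2}$.

Apply this to $f$ and $g$, and use $Z^\dagger f(Z)=NJ^\dagger f(JN)$ together with~\eqref{eq:gauss}. We obtain
\[
\|J^\dagger f-g\|_{L^2}\le o(1)\bigl(\|f\|_{L^2}+\|g\|_{L^2}\bigr).
\]
The claim follows because $\|g\|_{L^2}\le\|f\|_{L^2}+\|J^\dagger f-g\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ledger}]
Let $\Psi(J)$ be a polynomial in $J$ and $\overline J$, with values in a workspace tensored with the record. For Hermitian $X$ on $\calT$, define
\[
(\mathsf L_X\Psi)(J)=-\mathrm i\,\frac{d}{ds}\Psi(Je^{\mathrm isX})\Big|_{s=0}.
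\]
By invariance of the Haar measure, $\mathsf L_X$ is symmetric on $L^2$. It is linear in $X$ and commutes with every $J$-independent operator. So there is a Hermitian operator $\Gamma(\Psi)$ on $\calT$ and the record such that
\[
\tr\bigl(\Gamma(\Psi)(X\otimes Y)\bigr)=\langle\Psi,Y\mathsf L_X\Psi\rangle_{L^2}
\]
for all Hermitian $X$ on $\calT$ and $Y$ on the record.

\textbf{The stock equals $\Gamma$.}
Let $O_J=\hat J^\dagger\oplus(I-\hat J\hat J^\dagger)$. This is an isometry from the port to the direct sum of $\widehat\calT$ and the port. It satisfies
\[
O_JV_J=\bigl(\mathsf R\oplus(I\otimes\mathsf R_0)\bigr)O_J,\qquad O_{Je^{\mathrm isX}}=e^{-\mathrm isX}O_J,
\]
where $X$ acts on the summand $\calT$. The second identity gives $\mathsf L_X(O_J\Psi)=O_J\mathsf L_X\Psi-XO_J\Psi$. So applying $O_J$ lowers $\Gamma$ by the averaged joint state of the token in the port and the record.

An isometry that is independent of $J$ and does not act on the record leaves $\Gamma$ unchanged. The blind isometry $\mathsf R\oplus(I\otimes\mathsf R_0)$ only extends $\Gamma$ by a maximally mixed $E_\tau$. Let $\Psi_\tau$ be the state just before the sealed rule of step $\tau$. We have shown that
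\[
\Gamma(O_J\Psi_\tau)=\Gamma(\Psi_\tau)-\mu_\tau,\qquad\Gamma(V_J\Psi_\tau)=\Gamma(O_J\Psi_\tau)+\nu_\tau.
\]
Since $\Psi_1$ does not depend on $J$, we have $\Gamma(\Psi_1)=0$. Hence $\beta_\tau=\Gamma(O_J\Psi_\tau)$ for $\tau\le Q$.

\textbf{Positivity.}
Suppose first that $f\in\Hol_q$. Under~\eqref{eq:embed}, $\mathsf L_X$ acts on $\calT^{\otimes j}$ as the sum of $X$ over the $j$ factors. So $\Gamma(f)$ is a sum of reduced states of $f$ on one factor $\calT$ and the record. In particular $\Gamma(f)\ge0$.

The vector $O_J\Psi_\tau$ is built from $J$-independent contractions and at most $2Q$ successive multiplications by $J$ or $J^\dagger$, with a number of summands bounded in terms of $Q$. Multiplication by $J$ preserves holomorphy. Applying Lemma~\ref{lem:hankel} at each occurrence of $J^\dagger$, we find $f\in\Hol_{2Q}$ with $\|O_J\Psi_\tau-f\|_{L^2}=o(1)$.

Both vectors are polynomials of degree at most $2Q$ in $J$ and $\overline J$. On this invariant space, each eigenvalue of $\mathsf L_X$ is a sum of at most $2Q$ eigenvalues of $\pm X$. So $\|\mathsf L_X\|\le2Q\|X\|$ there, and $\beta_\tau=\Gamma(f)+o(1)$ uniformly over experiments. Finally, $\beta_{Q+1}=\beta_Q+\nu_Q\ge\beta_Q$.
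\end{proof}

\subsection{Auxiliary facts}

We used the noncommutative Burkholder inequality of Junge and Xu~\cite{JX03}, with the linear growth of the constant from~\cite{Ran07}.

\begin{fact}\label{fact:burk}
Let $\Delta_s$ be Hermitian operators on $\calS\otimes E_{\le s}$ with $\ntr_{E_s}\Delta_s=0$. For every $p\ge2$,
\[
\Bigl\|\sum_s\Delta_s\Bigr\|_{(p)}\le Cp\,\max\left\{\Bigl\|\sum_s\ntr_{E_s}\Delta_s^2\Bigr\|_{(p/2)}^{1/2},\ \Bigl(\sum_s\|\Delta_s\|_{(p)}^p\Bigr)^{1/p}\right\}.
\]
\end{fact}

\end{document}
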